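\documentclass[a4paper,reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{url}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Var}{Var}

\title[Random Configurations: A Short Proof]{A Short Proof of Mulherkar's Theorem on Random Configurations in Fourier Decoupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider sums of $N$ functions bounded by $1$, one with Fourier support in each $N^{-1}\times N^{-2}$ cap of the circle. Select unit balls independently from a boundedly overlapping cover of the ball of radius $N^2$, with $q\ge N$ selected on average. We give a short elementary proof that the largest $L^1$ norm of such a sum on the selected balls is comparable to $N^{1/2}q+N^{3/2}\sqrt q$, in expectation and with high probability. This is a theorem of Mulherkar, with its $N^\epsilon$ loss removed.
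\end{abstract}

\maketitle

\section{Introduction}

This article concerns how large a function with frequencies near the circle can be on a random set. Random examples have long served to test inequalities in Fourier analysis. Bourgain's construction of $\Lambda(p)$ sets \cite{Bourgain} is a classical instance, and Mulherkar's study of random weights in the Mizohata--Takeuchi problem \cite{MulherkarMT} is a recent one. Guth \cite{GuthTalk} asked whether a random set can be extremal for the superlevel set estimate of decoupling theory. Mulherkar \cite{Mulherkar} showed that it cannot, by a chaining argument. We give a self-contained proof of Mulherkar's theorem in which the upper bound comes from Plancherel's theorem, the Cauchy--Schwarz inequality and an elementary comparison of two suprema.

\subsection{Setting of the Problem and Main Question}
Let $N\ge 2$ be an integer and write $B_r=\{x\in\R^2:|x|\le r\}$. Cut the $N^{-2}$-neighborhood of the unit circle by $N$ equally spaced rays. The pieces $\theta$, called caps, are roughly $N^{-1}\times N^{-2}$ rectangles.\footnote{The neighborhood is written with thickness $1/N$ in \cite{Mulherkar}, but the caps used throughout that paper are $N^{-1}\times N^{-2}$, as here.} Set
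\[
\mathcal F=\Big\{f\in\mathcal S(\R^2):\ f=\sum_\theta f_\theta,\quad \supp\widehat{f_\theta}\subseteq\theta,\quad \|f_\theta\|_\infty\le1\Big\}.
\]
Decoupling theory \cite{BD,GMW} shows that every $f\in\mathcal F$ satisfies
\begin{equation}\label{superlevel}
\big|\{x\in B_{N^2}:|f(x)|>\lambda\}\big|\le C_\epsilon N^{\epsilon}\,N^7\lambda^{-6}.
\end{equation}
This estimate motivates the problem, but we will not use it.

\smallskip
\noindent\textbf{Question} (Guth). Take $\lambda>N^{1/2}$, and let $V$ consist of $N^7\lambda^{-6}$ randomly placed unit balls in $B_{N^2}$. Is there usually an $f\in\mathcal F$ whose average size on $V$ is about $\lambda$?
\smallskip

The next theorem determines the largest possible average.

\begin{theorem}[Corollary of Main Theorem]\label{corollary}
Let $N^{1/2}\le\lambda\le N$, and let $V$ be the random set of Section~\ref{setup} with $q=N^7\lambda^{-6}$. With probability $1-O(1/N)$,
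\[
\sup_{f\in\mathcal F}\|f\|_{L^1(V)}\sim
\begin{cases}
N^{1/2}\,|V| & \text{if } N^{1/2}\le\lambda\le N^{5/6},\\
\lambda^3N^{-2}\,|V| & \text{if } N^{5/6}\le\lambda\le N.
\end{cases}
\]
\end{theorem}

The right side is $o(\lambda|V|)$ exactly when $\lambda/N^{1/2}\to\infty$ and $\lambda/N\to0$. So the answer to the question is negative away from the two endpoints.

\subsection{Setup for the Main Theorem}\label{setup}
We use the random model of \cite{Mulherkar}. Fix a boundedly overlapping cover of $B_{N^2}$ by unit balls $V_k=y_k+B_1$, $1\le k\le M$, each of which meets $B_{N^2}$. Then $N^4\le M\lesssim N^4$ and $V_k\subseteq B_{3N^2}$. Given $0<q\le M$, put $\delta=q/M$, and let $\delta_1,\dots,\delta_M$ be independent $\{0,1\}$-valued random variables (selectors) of mean $\delta$. Define
\[
V=\bigcup_{k:\,\delta_k=1}V_k,\qquad Z=\sup_{f\in\mathcal F}\|f\|_{L^1(V)}.
\]
Bounded overlap gives $|V|\sim\sum_k\delta_k$ and $Z\sim\sup_{f\in\mathcal F}\sum_k\delta_k\int_{V_k}|f|$.

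\begin{theorem}[Main Theorem]\label{main}
If $N\le q\le M$, then
\begin{equation}\label{maineq}
\E Z\sim N^{1/2}q+N^{3/2}\sqrt q .
\end{equation}
Moreover, $\frac12\E Z\le Z\le\frac32\E Z$ with probability $1-O(1/N)$.
\end{theorem}

With an extra factor $N^\epsilon$ in the upper bound, \eqref{maineq} is \cite[Theorem 3]{Mulherkar}. The high probability versions are stated informally as Theorems 1 and 2 there. We prove the two halves of \eqref{maineq} in the following form.

\begin{proposition}\label{upper}
For $0<q\le M$ we have $\E Z\lesssim N^{1/2}q+N^{3/2}\sqrt q$.
\end{proposition}

\begin{proposition}\label{lower}
For $0<q\le M$ we have $\E Z\gtrsim N^{1/2}q+\min\big(Nq,\,N^{3/2}\sqrt q\big)$.
\end{proposition}

\begin{remark}
For $q\ge N$ the minimum equals $N^{3/2}\sqrt q$, which gives \eqref{maineq}. For $q\le N$, Proposition~\ref{lower} and the trivial bound $\|f\|_\infty\le N$ give $\E Z\sim Nq$, as stated in \cite[Remark 5]{Mulherkar}.
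\end{remark}

\subsection{Suprema of Selector Processes}
The upper bound in \cite{Mulherkar} begins with a Taylor expansion, which replaces integrals over balls by point values of derivatives. The mean of the resulting process is bounded using \eqref{superlevel}. The fluctuation is symmetrized, made linear by the contraction principle, and split into caps. Each cap is then handled by a wave packet decomposition, covering number estimates and Dudley's inequality.

We keep the idea of making the fluctuation linear, but first enlarge the class of functions. After localization to $B_{N^2}$, we remember only two facts about $f\in\mathcal F$: its $L^2$ norm is $O(N^{5/2})$, and its Fourier support lies in a fixed set of area $O(N^{-2})$. The supremum now runs over a translation invariant ball of an inner product space. Translation invariance replaces the Taylor expansion. Cauchy--Schwarz bounds the mean, and it also bounds the supremum of a linear process over such a ball. No entropy estimate is needed.

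The probabilistic tools are standard, although we prove all that we use. Lemma~\ref{comparison} merges symmetrization with the coordinate-by-coordinate proof of Talagrand's contraction principle \cite[Theorem 4.12]{LT}. Following these steps by a second moment computation is familiar from learning theory \cite{BM}, and from the work of Rudelson and Vershynin \cite[Section 4]{RV} and Tropp \cite[Appendix A.2]{Tropp} on random submatrices. Proposition~\ref{selector} is a Fourier analytic version of their estimates. Our observation is that this argument already gives the sharp bound for $\mathcal F$.

The lower bound uses the same two randomizations as \cite[Section 4]{Mulherkar}, where the argument is related to Guth's wave packet tuning. We carry out the second one by convolution and Plancherel's theorem, which avoids counting the balls in each tube.

\subsection{Structure and Organization of the Paper}
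\begin{itemize}
\item Section~\ref{reductionsection} reduces Proposition~\ref{upper} to an estimate for point values, Proposition~\ref{selector}, and Section~\ref{uppersection} proves that estimate.
\item Section~\ref{lowersection} proves Proposition~\ref{lower}.
\item Section~\ref{concentrationsection} proves the high probability statements, and Section~\ref{remarkssection} records two variants.
\end{itemize}

\subsection{Notation}
\begin{itemize}
\item $A\lesssim B$ means $A\le CB$, where $C$ depends only on the overlap of the cover. $A\sim B$ means $A\lesssim B\lesssim A$. We write $e(t)=e^{2\pi it}$ and $\widehat f(\xi)=\int f(x)e(-x\cdot\xi)\,dx$.
\item We use only the following properties of the $N$ caps, in which $0<c\le\frac1{18}$ is an absolute constant.
\begin{itemize}
\item[(C1)] Each $\theta$ lies in $B_2$ and contains an ellipse with semi-axes $cN^{-1}$ and $cN^{-2}$. We call its center $\xi_\theta$.
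\item[(C2)] The sets $\theta+B_{N^{-2}}$ have bounded overlap, and their union $\Omega$ has area $|\Omega|\lesssim N^{-2}$.
\end{itemize}
\item Fix $\psi\in\mathcal S(\R^2)$ such that $\widehat\psi$ is even, nonnegative, supported in $B_1$ and of integral $1$. Since $\psi(x)=\int\widehat\psi(\xi)\cos(2\pi x\cdot\xi)\,d\xi$, we have $|\psi|\le1$ everywhere and $\psi\ge\frac12$ on $B_{1/6}$. Hence $w(x)=\psi(cx/N^2)$ satisfies
\begin{equation}\label{cutoff}
|w|\le1,\qquad w\ge\tfrac12\ \text{ on }B_{3N^2},\qquad \supp\widehat w\subseteq B_{cN^{-2}},\qquad \|w\|_2\sim N^2.
\end{equation}
\item The symbols $\epsilon_k$ and $\epsilon_\theta$ denote independent uniform random signs, independent of the selectors. All our probability spaces are finite, so suprema raise no question of measurability.
\end{itemize}

\section{Reduction to Proposition \ref{selector}}\label{reductionsection}

Define
\begin{gather*}
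\mathcal B=\{F\in\mathcal S(\R^2):\ \supp\widehat F\subseteq\Omega,\ \|F\|_2\le1\},\\
Y=\sup_{F\in\mathcal B}\sum_{k=1}^M(\delta_k-\delta)\,|\re F(y_k)|.
\end{gather*}

\begin{proposition}\label{selector}
We have $\E Y\le(2q|\Omega|)^{1/2}$.
\end{proposition}

\begin{proof}[Proof that Proposition \ref{selector} implies Proposition \ref{upper}]
Let $f\in\mathcal F$. The Fourier transform of $wf_\theta$ is supported in $\theta+B_{N^{-2}}$. By (C2) and Plancherel's theorem,
\[
\|wf\|_2^2\lesssim\sum_\theta\|wf_\theta\|_2^2\le N\|w\|_2^2\lesssim N^5 .
\]
Thus $wf\in CN^{5/2}\mathcal B$, and $|f|\le2|wf|$ on $V$. Since $|F|\le|\re F|+|\re(iF)|$ and $i\mathcal B=\mathcal B$, it follows that
\[
Z\lesssim N^{5/2}\sup_{F\in\mathcal B}\sum_k\delta_k\int_{V_k}|\re F| .
\]
For $F\in\mathcal B$, the sum on the right equals
\[
\delta\sum_k\int_{V_k}|\re F|\ +\ \int_{B_1}\sum_k(\delta_k-\delta)\,|\re F(y_k+z)|\,dz .
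\]
By bounded overlap and Cauchy--Schwarz, the first term is $\lesssim\delta|B_{3N^2}|^{1/2}\lesssim qN^{-2}$. The second is at most $\pi Y$, because $F(\cdot+z)\in\mathcal B$ for every $z$. Therefore
\[
\E Z\lesssim N^{5/2}\big(qN^{-2}+\E Y\big)\lesssim N^{5/2}\big(qN^{-2}+\sqrt q\,N^{-1}\big)=N^{1/2}q+N^{3/2}\sqrt q .\qedhere
\]
\end{proof}

\section{Proof of the Upper Bound}\label{uppersection}

\subsection{Symmetrization and Contraction in One Step}
Put $p=\delta(1-\delta)$. Let $\eta_1,\dots,\eta_M$ be independent of each other and of the selectors, with
\[
\PP(\eta_k=1)=\PP(\eta_k=-1)=p,\qquad \PP(\eta_k=0)=1-2p .
\]

\begin{lemma}\label{comparison}
For every nonempty bounded set $T\subseteq\R^M$,
\[
\E\sup_{t\in T}\sum_k(\delta_k-\delta)|t_k|\le\E\sup_{t\in T}\sum_k\eta_kt_k .
\]
\end{lemma}

\begin{proof}
We replace $(\delta_k-\delta)|t_k|$ by $\eta_kt_k$ for one index $k$ at a time, and show that the expected supremum does not decrease. Condition on the variables with index different from $k$, and let $A(t)$ be the sum of the other $M-1$ terms. We must show that
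\begin{multline}\label{onestep}
\delta\sup_{s\in T}\big(A(s)+(1-\delta)|s_k|\big)+(1-\delta)\sup_{t\in T}\big(A(t)-\delta|t_k|\big)\\
\le p\sup_{t\in T}\big(A(t)+t_k\big)+p\sup_{t\in T}\big(A(t)-t_k\big)+(1-2p)\sup_{t\in T}A(t).
\end{multline}
Fix $s,t\in T$, and choose $\sigma=\pm1$ with $\sigma(s_k-t_k)=|s_k-t_k|\ge|s_k|-|t_k|$. Since $\delta=p+\delta^2$ and $1-\delta=p+(1-\delta)^2$,
\begin{multline*}
\delta A(s)+(1-\delta)A(t)+p\big(|s_k|-|t_k|\big)\\
\le p\big(A(s)+\sigma s_k\big)+p\big(A(t)-\sigma t_k\big)+\delta^2A(s)+(1-\delta)^2A(t).
\end{multline*}
As $\delta^2+(1-\delta)^2=1-2p$, this is at most the right side of \eqref{onestep} for either value of $\sigma$. Taking the supremum over $s$ and $t$ proves \eqref{onestep}.
\end{proof}

\subsection{Bounding the Linear Process}

\begin{proof}[Proof of Proposition \ref{selector}]
Let $P(\xi)=\sum_k\eta_k\,e(y_k\cdot\xi)$. For $F\in\mathcal B$, Fourier inversion and Cauchy--Schwarz give $\|F\|_\infty\le|\Omega|^{1/2}$ and
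\[
\sum_k\eta_k\re F(y_k)=\re\int_\Omega\widehat F(\xi)P(\xi)\,d\xi\le\|P\|_{L^2(\Omega)} .
\]
The $\eta_k$ are independent and centered, so $\E|P(\xi)|^2=2pM\le2q$ for every $\xi$. Lemma~\ref{comparison}, applied to $T=\{(\re F(y_k))_{k}:F\in\mathcal B\}$, now yields
\[
\E Y\le\E\|P\|_{L^2(\Omega)}\le\Big(\int_\Omega\E|P(\xi)|^2\,d\xi\Big)^{1/2}\le(2q|\Omega|)^{1/2}.\qedhere
\]
\end{proof}

\section{Proof of the Lower Bound}\label{lowersection}

Both terms in Proposition~\ref{lower} come from the following form of Khintchine's inequality. Its proof is Littlewood's fourth moment argument \cite{Littlewood}.

\begin{lemma}\label{khintchine}
Let $\delta_k$ be finitely many independent selectors with a common mean $\delta\in(0,1]$, let $a_k\in\mathbb C$, and put $v=\delta\sum_k|a_k|^2$. If $L>0$ satisfies $\max_k|a_k|\le L$ and $v\le L^2$, then
\[
\E\Big|\sum_k\epsilon_k\delta_ka_k\Big|\ge\frac v{2L}.
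\]
\end{lemma}

\begin{proof}
Call the sum $X$. Expanding gives $\E|X|^2=v$ and $\E|X|^4\le\delta\sum_k|a_k|^4+3v^2\le4L^2v$. By H\"older's inequality, $v^3\le(\E|X|)^2\,\E|X|^4\le4L^2v\,(\E|X|)^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
\emph{Random signs on the caps.} By (C1) and \eqref{cutoff}, the function $f(x)=w(x)\sum_\theta\epsilon_\theta\,e(\xi_\theta\cdot x)$ belongs to $\mathcal F$. Lemma~\ref{khintchine}, with selectors of mean $1$ and $L=N^{1/2}$, gives $\E_\epsilon|f(x)|\ge N^{1/2}/4$ on $B_{3N^2}$. Integrating over $V$ shows that $Z\ge N^{1/2}|V|/4$. Hence $\E Z\gtrsim N^{1/2}q$.

\smallskip
\emph{Random signs on the balls.} Write the ellipse in (C1) as $\xi_\theta+\Lambda_\theta B_1$, where $\Lambda_\theta$ is a matrix of determinant $c^2N^{-3}$. Let $\phi_\theta(x)$ be $e(\xi_\theta\cdot x)\,\psi(\Lambda_\theta^{\mathsf T}x)$ divided by its $L^1$ norm. A change of variables gives
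\[
\supp\widehat{\phi_\theta}\subseteq\theta,\qquad\|\phi_\theta\|_1=1,\qquad\|\phi_\theta\|_\infty\sim\|\phi_\theta\|_2^2\sim N^{-3}.
\]
Put $D=B_{1/12}$, and define
\[
g=\sum_k\epsilon_k\delta_k\mathbf 1_{y_k+D},\qquad u_\theta=\phi_\theta*\mathbf 1_D,\qquad G_\theta(x)=\sum_k\epsilon_k\delta_k\,u_\theta(y_k-x).
\]
If the functions $h_\theta$ are measurable and compactly supported with $|h_\theta|\le1$, then $f=\sum_\theta h_\theta*\phi_\theta$ belongs to $\mathcal F$. Since $|g|\lesssim\mathbf 1_V$, Fubini's theorem gives
\[
Z\gtrsim\Big|\int fg\,\Big|=\Big|\sum_\theta\int h_\theta G_\theta\Big| .
\]
Taking the supremum over the $h_\theta$, we obtain, for every outcome of the signs and selectors,
\begin{equation}\label{duality}
Z\gtrsim\sum_\theta\|G_\theta\|_1 .
\end{equation}

We apply Lemma~\ref{khintchine} to $G_\theta(x)$ for each $x$. Clearly $\|u_\theta\|_\infty\lesssim N^{-3}$. By Cauchy--Schwarz and bounded overlap,
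\[
\delta\sum_k|u_\theta(y_k-x)|^2\le\delta|D|\sum_k\int_{y_k+D}|\phi_\theta(y-x)|^2\,dy\lesssim\delta\|\phi_\theta\|_2^2\lesssim qN^{-7}.
\]
So we may take $L\sim N^{-3}(1+\sqrt{q/N})$, independently of $x$. Also $\widehat{\mathbf 1_D}(\xi)=\int_D\cos(2\pi y\cdot\xi)\,dy\ge|D|/2$ for $\xi\in B_2$, so Plancherel's theorem gives $\|u_\theta\|_2^2\gtrsim\|\phi_\theta\|_2^2\sim N^{-3}$. Integrating the conclusion of the lemma over $x\in\R^2$, we find
\[
\E\|G_\theta\|_1\ge\frac{\delta M\,\|u_\theta\|_2^2}{2L}\gtrsim\frac{q}{1+\sqrt{q/N}}\sim\min\big(q,\sqrt{Nq}\,\big).
\]
There are $N$ caps, so \eqref{duality} yields $\E Z\gtrsim\min(Nq,N^{3/2}\sqrt q)$.
\end{proof}

\section{Proof of the High Probability Statements}\label{concentrationsection}

\begin{proof}[Proof of Theorem \ref{main}]
Propositions~\ref{upper} and~\ref{lower} give \eqref{maineq}. For the second assertion we use the usual martingale bound on the variance. Every $f\in\mathcal F$ has $\|f\|_\infty\le N$, so changing one selector changes $Z$ by at most $\pi N$. Therefore
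\[
\E[Z\mid\delta_1,\dots,\delta_k]-\E[Z\mid\delta_1,\dots,\delta_{k-1}]=(\delta_k-\delta)\Delta_k\quad\text{with }|\Delta_k|\le\pi N .
\]
These increments are orthogonal and sum to $Z-\E Z$, so $\Var Z\le\pi^2N^2q$. Since $(\E Z)^2\gtrsim N^3q$, Chebyshev's inequality gives $\PP\big(|Z-\E Z|>\frac12\E Z\big)\lesssim1/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{corollary}]
Here $N\le q\le N^4\le M$ and $N^{3/2}/\sqrt q=\lambda^3N^{-2}$. The sum $\sum_k\delta_k$ has mean $q$ and variance at most $q$, so $|V|\sim q$ with probability $1-O(1/N)$. Together with Theorem~\ref{main}, this gives $Z\sim(N^{1/2}+\lambda^3N^{-2})|V|$ with probability $1-O(1/N)$. The two terms are equal at $\lambda=N^{5/6}$.
\end{proof}

\section{Further Remarks}\label{remarkssection}

\subsection{Curvature Is Not Used}
Theorem~\ref{main} holds for any $N$ sets satisfying (C1) and (C2), with constants depending on those in the two conditions. This includes the standard $N^{-1}\times N^{-2}$ caps of the parabola, and also those of a line segment.

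\subsection{A Fixed Number of Balls}
Let $q\in[N,M]$ be an integer, and choose exactly $q$ of the balls $V_k$ uniformly at random. Then it is still true that $Z\sim N^{1/2}q+N^{3/2}\sqrt q$ with probability $1-O(1/N)$. To see this, give the balls independent uniform labels in $[0,1]$ and choose those with the $q$ smallest labels. By Chebyshev's inequality, with probability $1-O(1/q)$ every ball with label at most $q/(2M)$ is chosen, and every chosen ball has label at most $\min(1,2q/M)$. Thus $V$ lies between two random sets of the kind in Section~\ref{setup}, with parameters $q/2$ and $\min(M,2q)$. The claim follows because $Z$ increases with $V$, and the proof of Theorem~\ref{main} applies to all parameters in $[N/2,M]$.

\begin{thebibliography}{99}

\bibitem{BM} P.~L. Bartlett and S. Mendelson, \emph{Rademacher and Gaussian complexities: risk bounds and structural results}, J. Mach. Learn. Res. \textbf{3} (2002), 463--482.

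\bibitem{Bourgain} J. Bourgain, \emph{Bounded orthogonal systems and the $\Lambda(p)$-set problem}, Acta Math. \textbf{162} (1989), 227--245.

\bibitem{BD} J. Bourgain and C. Demeter, \emph{The proof of the $\ell^2$ decoupling conjecture}, Ann. of Math. (2) \textbf{182} (2015), 351--389.

\bibitem{GuthTalk} L. Guth, \emph{Sharp examples for decoupling and related questions}, lecture, 2023, \url{https://www.youtube.com/watch?v=h_psKQV-pU4}.

\bibitem{GMW} L. Guth, D. Maldague and H. Wang, \emph{Improved decoupling for the parabola}, arXiv:2009.07953.

\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.

\bibitem{Littlewood} J.~E. Littlewood, \emph{On bounded bilinear forms in an infinite number of variables}, Quart. J. Math. \textbf{1} (1930), 164--174.

\bibitem{MulherkarMT} S. Mulherkar, \emph{Random constructions for sharp estimates of Mizohata--Takeuchi type}, arXiv:2506.05624.

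\bibitem{Mulherkar} S. Mulherkar, \emph{Random configurations and Fourier decoupling}, arXiv:2611.11700.

\bibitem{RV} M. Rudelson and R. Vershynin, \emph{Sampling from large matrices: an approach through geometric functional analysis}, J. ACM \textbf{54} (2007), no.~4, Art.~21; arXiv:math/0503442.

\bibitem{Tropp} J.~A. Tropp, \emph{Column subset selection, matrix factorization, and eigenvalue optimization}, arXiv:0806.4404.

\end{thebibliography}

\end{document}
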